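\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\TV}{D_{TV}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Remp}{\mathcal{R}_{\mathcal{S}}}
\newcommand{\Gap}{\mathcal{G}_n}
\newcommand{\Exc}{\mathcal{E}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the sample complexity of robust noise injection\\
\large Sharp bounds, and a transition at the Euclidean norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any classifier becomes robust when it is placed behind a randomized pre-processing that is stable in total variation. Pinot, Meunier, Yger, Gouy-Pailler, Chevaleyre and Atif bounded the generalization gap of such classifiers with a covering number that can be exponential in the dimension $d$, and asked for subclasses with better bounds. We determine how much their own construction, noise injection, can gain. Let the inputs lie in an $\ell_p$ ball of radius $R$, and let the noise move by at most $\epsilon$ in total variation under shifts of $\ell_p$ norm $\alpha$. Over all such noises with exchangeable coordinates, the worst-case gap with $n\le e^{\sqrt d/32}$ samples is, up to universal constants,
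\[
\min\Big\{1,\ \frac1{\sqrt n}+\epsilon+\frac{\epsilon R}{\alpha}\min\Big(1,\frac{\kappa}{\log n}\Big)^{1/\min(p,2)}\Big\}.
\]
Here $\kappa=\log(ed)$ for $p\le2$ and $\kappa=\min\{\log(ed),p/(p-2)\}$ for $p>2$. For a fixed target gap above the order of $\epsilon$, the sample complexity is thus polynomial in $d$ when $p\le 2$ and independent of $d$ when $p>2$. The upper bound needs no assumption on the base classifier, the number of labels or the tails of the noise. The lower bound holds for every learning algorithm. We also find the sharp rates for general and for permutation-equivariant pre-processings, and show that rotating the noise can bring the dimension back.
\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of an accurate model~\cite{szegedy}. Randomization is one of the few defenses that come with a proof~\cite{lecuyer,cohen,pinot19}. Pinot et al.~\cite{pinot21} studied it with the tools of learning theory. They showed that one property, stability of the output distribution, controls both the loss of accuracy under attack and the generalization gap. Their first guarantee does not depend on the dimension, but the second can require exponentially many samples. This paper asks how much of that cost is real.

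\subsection{Robust randomized classifiers in brief}

A randomized classifier $m$ maps each input $x$ to a distribution $m(x)$ on the labels $[K]$. Its risk under a distribution $\mathcal D$ is $\Risk(m)=\E_{(x,y)\sim\mathcal D}[1-m(x)_y]$. Its empirical risk $\Remp(m)$ is the same average over a sample $\mathcal S$ of $n$ independent pairs. The class $\mathcal M_{TV}(\alpha,\epsilon)$ of~\cite{pinot21} consists of the classifiers for which
\[
\norm{x-x'}_p\le\alpha\ \Longrightarrow\ \TV(m(x),m(x'))\le\epsilon .
\]
On this class the adversarial risk exceeds the risk by at most $\epsilon$ \cite[Theorem~1]{pinot21}. The Rademacher complexity of the loss is at most
\begin{equation}\label{eq:old}
\sqrt{NK/n}+\epsilon,
\end{equation}
where $N$ is the number of $\ell_p$ balls of radius $\alpha$ needed to cover the sample \cite[Theorem~5]{pinot21}. In a ball of radius $R$, this bound can be vacuous until $n$ exceeds $(R/2\alpha)^d$. Finding a subclass that avoids this dependence is left open in \cite[Sections~1.3 and~5.2]{pinot21}.

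\subsection{Learning behind a robust pre-processing}

The same paper suggests a candidate. It builds robust classifiers by fixing a robust randomized pre-processing $\pp$, such as the addition of noise, and applying an arbitrary deterministic classifier to its output. For a fixed $\pp$, these classifiers form a subclass $\mathcal M_\pp$ of $\mathcal M_{TV}(\alpha,\epsilon)$. The base classifier is unrestricted, so only $\pp$ can prevent it from memorizing the sample. This leads to our question: \textbf{\emph{how much generalization follows from the robustness of the pre-processing alone?}}

\subsection{Contributions}

We work on the $\ell_p$ ball of radius $R$ and put $\rho=\epsilon R/\alpha$. Our first contribution, Theorem~\ref{th:main}, gives matching upper and lower bounds for three families of pre-processings. Table~\ref{tab} restates them as sample complexities.

\begin{table}[ht]
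\centering
\begin{tabular}{lccc}
\toprule
Pre-processing & $1\le p\le2$ & $2<p<\infty$ & $p=\infty$\\
\midrule
arbitrary & $e^{\Omega(d)}$ & $e^{\Omega(d)}$ & $e^{\Omega(d)}$\\
permutation-equivariant & $d^{\Theta(L^p)}$ & $d^{\Theta(L^p)}$ & superpolynomial\\
exchangeable additive noise & $d^{\Theta(L^p)}$ & $e^{\Theta(L^2)}$ & $e^{\Theta(L^2)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of samples needed for a gap $\gamma$, with $L=\rho/\gamma$. Here $\rho\ge1$, $C\epsilon\le\gamma\le1/C$ for a universal constant $C$, and $d$ is large. In this table the implied constants may depend on $p$.}
\label{tab}
\end{table}

\begin{enumerate}
\item For exchangeable noise, the exponential dependence on $d$ in~\eqref{eq:old} and the dependence on $K$ can both be removed. This covers Gaussian, Laplace and uniform noise, every i.i.d.\ noise, and every density that is a function of an $\ell_r$ norm. It answers the question of~\cite{pinot21}. On their input space $[-1,1]^d$, against an $\ell_\infty$ adversary, the gap is $O\big(n^{-1/2}+\epsilon+\epsilon/(\alpha\sqrt{\log n})\big)$.
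\item No further improvement follows from robustness. We construct noises for which no learning algorithm beats our bound by more than a constant factor. In particular, the additive $\epsilon$ in~\eqref{eq:old} is necessary, and for $p=2$ there is an i.i.d.\ noise that requires $d^{\Omega(\rho^2)}$ samples when $\rho$ is a large constant.
\end{enumerate}

Our second contribution, Theorem~\ref{th:general}, concerns noise with no symmetry.

\begin{enumerate}
\item For $p>2$, noise that is i.i.d.\ in a Hadamard basis can require $d^{\Omega(\rho^2)}$ samples. So the dimension-free bound does need exchangeability.
\item For every noise, $\exp(O(L\,d^{1/\min(p,2)}\log d))$ samples suffice. For $p=1$, the sharp polynomial bound holds for every noise that is robust at all scales.
\end{enumerate}

\section{Related Work}

\subsection{Robustness, noise and generalization}

Bounds that combine robustness with a cover of the input space go back to Xu and Mannor~\cite{xu}. Better bounds are known when the noise is Gaussian. Goldfeld et al.~\cite{goldfeld} show that Gaussian-smoothed empirical measures converge in total variation at rate $e^{O(d)}/\sqrt n$, and they also study the $\chi^2$ divergence. On a Euclidean ball, the standard second-moment computation gives $e^{R^2/2\sigma^2}/\sqrt n$ for noise of variance $\sigma^2$. Fathollah Pour and Ashtiani~\cite{pour} use Gaussian noise to bound the covering numbers of composed classes. These arguments use the form of the Gaussian density. Robustness in total variation gives no bound on density ratios, and our lower bound shows that the dimension-free Gaussian rate fails for other robust noises. We know of no earlier sub-exponential upper bound, and no matching lower bound, under the robustness assumption of~\cite{pinot21}.

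\subsection{Limits of randomized smoothing}

Blum et al.~\cite{blum}, Kumar et al.~\cite{kumar} and Yang et al.~\cite{yang} show that noise which is robust in $\ell_p$, for $p>2$, must have a magnitude that grows with $d$. This does not limit what a classifier can memorize, since a large noise may still allow exact decoding of many inputs. We bound the latter quantity.

\subsection{Hashing and rounding in high dimension}

Several of our tools come from elsewhere. Hypercontractivity was used to limit stable randomized maps in lower bounds for locality-sensitive hashing and near neighbor search~\cite{mnp,ptw}; see also~\cite{owz}. Lemma~\ref{lem:cube} is a version of that argument. Those works choose a convenient input distribution, whereas we must handle every input in the ball. The squared-cosine density in our examples comes from the spherical cubes of Kindler, O'Donnell, Rao and Wigderson~\cite{korw}; see also~\cite{ak}. Lemma~\ref{lem:env} follows the truncation argument of channel resolvability~\cite{hv}. The geometric rounding in Lemma~\ref{lem:net} is in the spirit of Birg\'e~\cite{birge}.

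\section{Definitions and main result}

Throughout, $d,K,n\ge2$, $p\in[1,\infty]$, $R,\alpha>0$ and $\epsilon\in(0,1]$. The input space is $\X=\{x\in\R^d:\norm x_p\le R\}$. Logarithms are natural. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. We set
\[
\rho=\frac{\epsilon R}{\alpha},\qquad q=\min(p,2),\qquad
s=\begin{cases}p/(p-2)&\text{if }p>2,\\ \infty&\text{if }p\le2,\end{cases}\qquad
\kappa=\min\{s,\log(ed)\},
\]
with $s=1$ for $p=\infty$. For $u\le p$, the $\ell_u$ radius of $\X$ is $R_u=Rd^{1/u-1/p}$.

\subsection{Pre-processings and their generalization gap}

\begin{definition}[Robust pre-processing]
A pre-processing is a Markov kernel $\pp$ from $\R^d$ to $\R^d$. It is \emph{robust} if $\TV(\pp(x),\pp(x'))\le\epsilon$ whenever $\norm{x-x'}_p\le\alpha$. It is \emph{equivariant} if $\pp(\pi x)=\pi\#\pp(x)$ for every permutation $\pi$ of the coordinates, where $\#$ denotes the pushforward. We let $\mathcal M_\pp$ be the class of maps $x\mapsto c\#\pp(x)$ with $c:\R^d\to[K]$ Borel.
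\end{definition}

We identify a noise distribution $\nu$ with the pre-processing $x\mapsto\nu+x$, where $\nu+x$ is the translate of $\nu$ by $x$. It is equivariant exactly when $\nu$ is exchangeable. Other equivariant pre-processings include clipped i.i.d.\ noise and random deletion of pixels. Cutting a segment into pieces of length at most $\alpha$ shows that a robust $\pp$ satisfies
\begin{equation}\label{eq:chain}
\TV(\pp(x),\pp(x'))\le\epsilon+\rho\norm{x-x'}_p/R .
\end{equation}

\begin{definition}[Generalization gap and minimax excess risk]
For a pre-processing $\pp$, let
\[
\Gap(\pp)=\sup_{\mathcal D}\E\sup_{m\in\mathcal M_\pp}\big(\Risk(m)-\Remp(m)\big),\qquad
\Exc(\pp)=\inf_{\mathcal A}\sup_{\mathcal D}\Big(\E\,\Risk(\mathcal A(\mathcal S))-\inf_{m\in\mathcal M_\pp}\Risk(m)\Big).
\]
Here $\mathcal D$ ranges over distributions on $\X\times[K]$. The algorithm $\mathcal A$ knows $\pp$ and may output any randomized classifier, robust or not.
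\end{definition}

Empirical risk minimization gives $\Exc\le\Gap\le1$. We therefore prove upper bounds for $\Gap$ and lower bounds for $\Exc$.

\begin{remark}[Measurability]
The supremum over $m$ is unchanged if the level sets of $c$ are taken from a countable algebra that generates the Borel sets. It is therefore measurable. We always use jointly measurable versions of the densities of a kernel.
\end{remark}

\subsection{Statement of the main result}

For $a\ge1$ and $u\in[1,\infty]$, define the rate
\[
r_n(a,u)=\min\Big\{1,\ \frac1{\sqrt n}+\epsilon+\rho\min\Big(1,\frac a{\log n}\Big)^{1/u}\Big\}.
\]

\begin{theorem}[Sharp generalization rates]\label{th:main}
Let $n\le e^{\sqrt d/32}$. Over each of the following families, both $\sup\Gap$ and $\sup\Exc$ are within universal constant factors of the stated rate.
\begin{enumerate}[label=(\roman*)]
\item All robust pre-processings: $r_n(1,\infty)=\min\{1,n^{-1/2}+\epsilon+\rho\}$.
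\item Robust equivariant pre-processings: $r_n(\log(ed),p)$.
\item Robust exchangeable noises: $r_n(\kappa,q)$.
\end{enumerate}
The upper bounds hold for all $n\le e^d$, and the lower bound in (i) holds for all $n\le2^{d/2}$.
\end{theorem}

Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the upper bounds. By \cite[Theorem~1]{pinot21}, the adversarial and standard generalization gaps of any $m\in\mathcal M_\pp$ differ by at most $\epsilon$. Hence the upper bounds also hold for the adversarial gap. So do the lower bounds, once the rate exceeds a large multiple of $\epsilon$.

\subsection{Hellinger distance}

For finite measures $\mu,\mu'$ with densities $f,f'$ with respect to a common measure, let
\[
H(\mu,\mu')^2=\int\big(\sqrt f-\sqrt{f'}\big)^2,\qquad H_+(\mu,\mu')^2=\int\big(\sqrt f-\sqrt{f'}\big)_+^2 .
\]
On probability measures, $H^2$ is jointly convex and subadditive over products, and $H^2/2\le\TV\le H$. The quantity $H_+(\mu,Q)$ decreases as $Q$ grows. For every Borel set $A$ it satisfies
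\begin{equation}\label{eq:hplus}
H_+(\mu,Q)\le H(\mu,\mu')+H_+(\mu',Q),\qquad \mu(A)\le2Q(A)+2H_+(\mu,Q)^2 .
\end{equation}

\section{Building robust pre-processings that memorize}\label{sec:lower}

Each of our examples lets many inputs be recovered from the output of the pre-processing. We first check that this prevents learning.

\begin{lemma}[Decoding prevents learning]\label{lem:dec}
Let $x_1,\dots,x_M\in\X$ with $M\ge n^2$. Suppose that a Borel map $\operatorname{dec}:\R^d\to[M]$ recovers a uniform index $i$ from $z\sim\pp(x_i)$ with probability at least $\gamma$. Then $\Exc(\pp)\gtrsim\gamma+n^{-1/2}$.
\end{lemma}

\begin{proof}
Draw independent uniform labels $y_1,\dots,y_M\in\{1,2\}$, and let $\mathcal D$ be the law of $(x_i,y_i)$ for a uniform $i$. On average over the labels, the base classifier $z\mapsto y_{\operatorname{dec}(z)}$ has risk at most $(1-\gamma)/2$. A test index is absent from the sample with probability at least $1-1/n$, and its label is then independent of the sample. So every algorithm has average risk at least $(1-1/n)/2$, and $\Exc\ge(\gamma-1/n)/2$.

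Next, let $x=0$ always, and let the label be $1$ with probability $\frac12\pm b$ and $2$ otherwise, where $b=1/(8\sqrt n)$. By Pinsker's inequality the two laws of the sample are at total variation distance at most $1/2$. Hence, on average over the sign, every algorithm misses the majority label with probability at least $1/4$. Since $\mathcal M_\pp$ contains the constant classifiers, $\Exc\ge b/2$. The two bounds together give the claim.
\end{proof}

Below, $\Gamma_\sigma$ denotes $\mathcal N(0,\sigma^2I_d)$, and $\sigma$ is chosen last and large enough. In particular $\TV(\Gamma_\sigma,\Gamma_\sigma+v)\le\epsilon\norm v_p/(2\alpha)$ for all $v$.

The noise $\frac\epsilon2\delta_0+(1-\frac\epsilon2)\Gamma_\sigma$ is robust and exchangeable, and it reveals its input with probability $\epsilon/2$. By Lemma~\ref{lem:dec}, $\sup\Exc\gtrsim\epsilon+n^{-1/2}$ for all three families. It remains to obtain the term involving $\rho$.

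We use the following parameters. Given $a\in[1,\log(ed)]$, put
\[
j=\lceil16\log n/a\rceil,\qquad w_0=\lfloor de^{-a/4}\rfloor .
\]
If $2\le n\le e^{\sqrt d/32}$, then $d\ge400$ and $j\le\sqrt d\le d(ed)^{-1/4}-1$. Therefore
\begin{equation}\label{eq:par}
j\le w_0,\qquad (w_0/d)^j\le e^{-aj/4}\le n^{-4},\qquad d/w_0\le2e^{a/4},\qquad j\le17\max(1,\log n/a).
\end{equation}

\subsection{General and equivariant pre-processings}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}(i) and (ii)]
Let $\mathcal Z\subset\X$ be a finite set whose points are at $\ell_p$ distance at least $h$ from each other. Put $\beta=\min\{1,\epsilon h/(4\alpha)\}$ and $\varphi_z(x)=\beta(1-2\norm{x-z}_p/h)_+$. At each $x$, at most one $\varphi_z$ is nonzero. With $z_0=2R\one\notin\X$, define
\[
\pp(x)=\sum_{z\in\mathcal Z}\varphi_z(x)\,\delta_z+\Big(1-\sum_{z\in\mathcal Z}\varphi_z(x)\Big)\delta_{z_0}.
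\]
Then $\TV(\pp(x),\pp(x'))\le\sum_z|\varphi_z(x)-\varphi_z(x')|\le4\beta\norm{x-x'}_p/h$, so $\pp$ is robust. Each point of $\mathcal Z$ is revealed with probability $\beta$. Hence $\Exc\gtrsim\beta$ whenever $|\mathcal Z|\ge n^2$.

For (i), take a maximal such set with $h=R/2$. Comparing volumes gives $|\mathcal Z|\ge2^d\ge n^2$, and $\beta=\min\{1,\rho/8\}$.

For (ii), take $a=\log(ed)$, $h=Rj^{-1/p}$ and $\mathcal Z=\{h\one_A:A\subset[d],\,|A|=j\}$. This set is invariant under permutations, so $\pp$ is equivariant. By~\eqref{eq:par}, $|\mathcal Z|\ge(d/j)^j\ge n^4$, and $\beta=\min\{1,\rho j^{-1/p}/4\}$ has the required order.
\end{proof}

\subsection{Exchangeable noise}

The previous construction behaves differently near a few chosen points, which additive noise cannot do. We use instead the density
\[
g(t)=\tfrac2h\cos^2(\pi t/h)\,\one\{|t|\le h/2\}.
\]
Its translates by multiples of $h$ do not overlap. On the other hand, $\sqrt g$ is Lipschitz on $\R$ and $\norm{(\sqrt g)'}_{L^2}=\pi/h$, so
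\begin{equation}\label{eq:cos}
H\big(g,g(\cdot-t)\big)^2\le\pi^2t^2/h^2 .
\end{equation}
For $p\le2$ we add this noise to every coordinate. For $p>2$ we add it to a random subset of the coordinates and hide the others under a wide Gaussian.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}(iii)]
Take $a=\kappa$. Let $w=j$ if $p\le2$ and $w=w_0$ if $p>2$. Put $h=Rw^{-1/p}$ and $\lambda=j/w$. Let $\nu_1$ have i.i.d.\ coordinates, each drawn from $g$ with probability $\lambda$ and from $\mathcal N(0,\sigma^2)$ otherwise.

\emph{Stability.} By~\eqref{eq:cos}, convexity and subadditivity,
\[
H(\nu_1,\nu_1+v)^2\le\Big(\frac{\lambda\pi^2}{h^2}+\frac1{4\sigma^2}\Big)\norm v_2^2\le\frac{16\lambda}{h^2}\norm v_2^2 .
\]
So $\TV(\nu_1,\nu_1+v)\le4\sqrt j\,w^{1/p-1/2}\norm v_2/R$. If $p\le2$, this is at most $4j^{1/p}\norm v_p/R$. If $p>2$, then $\frac12-\frac1p=\frac1{2s}$, and it is at most $4\sqrt j\,(d/w_0)^{1/2s}\norm v_p/R$. Since $1\le\kappa\le s$, we have $(d/w_0)^{1/2s}\le\sqrt2\,e^{1/8}<2$. In both cases
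\begin{equation}\label{eq:lip}
\TV(\nu_1,\nu_1+v)\le8j^{1/q}\norm v_p/R .
\end{equation}

\emph{Decoding.} Draw independent uniform subsets $A_1,\dots,A_{n^2}$ of $[d]$ of size $w$, and put $x_i=h\one_{A_i}\in\X$. Given $z$, the decoder computes $J=\{l:h/2<z_l<3h/2\}$. It returns the first $i$ with $J\subset A_i$, or $1$ if there is none.

Suppose that the input is $x_i$. Let $J_0$ be the set of coordinates in $A_i$ whose noise was drawn from $g$. Almost surely $J=J_0$ unless a Gaussian coordinate of the noise lies in $[-2h,2h]$. For large $\sigma$ this exception has probability at most $1/8$. The variable $|J_0|$ is binomial with integer mean $j$, so $j$ is its median~\cite{kb} and $\Prob(|J_0|\ge j)\ge1/2$. Given $J_0$ with $|J_0|\ge j$, some other $A_{i'}$ contains $J_0$ with probability at most $n^2(w/d)^j\le1/4$. The decoder thus succeeds with probability at least $\frac12\cdot\frac34-\frac18=\frac14$. Fix sets $A_i$ for which the success probability, averaged over $i$, is at least $1/4$.

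\emph{Calibration.} Let $\beta=\min\{1,\rho j^{-1/q}/16\}$ and $\nu=\beta\nu_1+(1-\beta)\Gamma_\sigma$. This noise is exchangeable. By~\eqref{eq:lip},
\begin{equation}\label{eq:allscales}
\TV(\nu,\nu+v)\le\epsilon\norm v_p/\alpha\qquad\text{for all }v\in\R^d,
\end{equation}
so it is robust. The decoder succeeds with probability at least $\beta/4$. Lemma~\ref{lem:dec} and~\eqref{eq:par} give
\[
\Exc(\nu)\gtrsim\min\big\{1,\ \rho\min(1,\kappa/\log n)^{1/q}\big\}.\qedhere
\]
\end{proof}

When $p\le2$ and $\rho\ge16j^{1/p}$, we have $\beta=\lambda=1$ and the noise is simply $g^{\otimes d}$. For a large constant $\rho$ and large $d$, this bounded i.i.d.\ noise keeps the excess risk above a constant until $n=d^{\Omega(\rho^p)}$.

\section{Matching bounds on the generalization gap}\label{sec:upper}

\subsection{From covering numbers to envelopes}

We replace the cover of the inputs by one measure that nearly dominates all output distributions.

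\begin{definition}[Envelope]
A measure $Q$ on $\R^d$ is a $(T,\zeta)$-envelope of $\pp$ on $\X$ if its mass is at most $T$ and $\pp(x)(A)\le Q(A)+\zeta$ for all $x\in\X$ and all Borel sets $A$.
\end{definition}

An $\alpha$-cover $x_1,\dots,x_N$ of $\X$ gives the $(N,\epsilon)$-envelope $\sum_i\pp(x_i)$. We will find much lighter ones.

\begin{lemma}[Envelopes control the gap]\label{lem:env}
If a robust $\pp$ has a $(T,\zeta)$-envelope on $\X$, then
\[
\Gap(\pp)\le\zeta+\frac{1+\sqrt{T(\epsilon+\rho)}}{\sqrt n}.
\]
In particular, $\Gap(\pp)\lesssim r_n(a,u)$ if $T\le2n^{1/4}$ and $\zeta\lesssim\epsilon+\rho\min(1,a/\log n)^{1/u}$.
\end{lemma}

\begin{proof}
Let $f_x$ be the density of the part of $\pp(x)$ that is absolutely continuous with respect to $Q$, and let $\bar f_x=\min(1,f_x)$. Apply the envelope property to the union of $\{f_x>1\}$ and a $Q$-null set carrying the singular part. It shows that the nonnegative measure $\pp(x)-\bar f_xQ$ has mass at most $\zeta$.

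Let $P$ and $P_n$ denote averages of a function of $(x,y)$ under $\mathcal D$ and over the sample. For every $m\in\mathcal M_\pp$,
\[
\Risk(m)-\Remp(m)\le\zeta+\int\max_{k\in[K]}W_k(z)\,dQ(z),\qquad W_k(z)=(P_n-P)\big[\one\{y=k\}\bar f_x(z)\big].
\]
Since $0\le\bar f_x\le1$,
\[
\sqrt n\,\E\max_kW_k(z)\le\Big(n\sum_k\E W_k(z)^2\Big)^{1/2}\le\big(P\bar f_x(z)^2\big)^{1/2}\le\bar f_0(z)+\big(P(\bar f_x(z)-\bar f_0(z))_+\big)^{1/2}.
\]
We have $\int\bar f_0\,dQ\le1$. By~\eqref{eq:chain}, $\int(\bar f_x-\bar f_0)_+dQ\le\int(f_x-f_0)_+dQ\le\epsilon+\rho$. The Cauchy--Schwarz inequality gives the first claim. For the second, use $\sqrt{T(\epsilon+\rho)}\le1+T(\epsilon+\rho)$ and $n^{-1/4}\lesssim\min(1,a/\log n)^{1/u}$.
\end{proof}

By~\eqref{eq:chain}, $\pp(0)$ is a $(1,\epsilon+\rho)$-envelope. This proves the upper bound in Theorem~\ref{th:main}(i), and the one in (ii) for $p=\infty$.

\subsection{Envelopes for equivariant pre-processings}

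We first dominate all rearrangements of one input, and then show that there are few inputs up to rearrangement. Let $\omega$ be a countable family of independent fair bits. Let $\omega'$ be obtained by resampling each bit independently with probability $\delta\in(0,1]$. We use the hypercontractive inequality~\cite{bonami,odonnell} in the form
\begin{equation}\label{eq:bonami}
\E\,G(\omega)G(\omega')\le\big(\E|G|^{2-\delta}\big)^{2/(2-\delta)}\qquad\text{for all }G\in L^2 .
\end{equation}
It extends from finitely many to countably many bits by martingale convergence.

\begin{lemma}[A stable family is dominated by its mean]\label{lem:cube}
Let $\omega\mapsto\mu_\omega$ be a measurable map into a finite set of probability measures, with mean $\bar\mu$. Then
\[
\E\,H_+\big(\mu_\omega,4^{1/\delta}\bar\mu\big)^2\le\E\,H(\mu_\omega,\mu_{\omega'})^2 .
\]
\end{lemma}

\begin{proof}
Let $f_\omega=d\mu_\omega/d\bar\mu$, so that $\E f_\omega(z)=1$ for $\bar\mu$-almost every $z$. Fix such a $z$ and put $G(\omega)=(\sqrt{f_\omega(z)}-2^{1/\delta})_+$. By Markov's inequality, $\Prob(G\ne0)\le4^{-1/\delta}$. By~\eqref{eq:bonami} and H\"older's inequality,
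\[
\E\,G(\omega)G(\omega')\le\Prob(G\ne0)^{\delta/(2-\delta)}\,\E G^2\le\tfrac12\E G^2 .
\]
Hence $\E G^2\le\E(G(\omega)-G(\omega'))^2\le\E\big(\sqrt{f_\omega(z)}-\sqrt{f_{\omega'}(z)}\big)^2$. Integrate against $\bar\mu$.
\end{proof}

To apply this lemma we must generate a uniform permutation from independent bits in a stable way. Let $x_1^*\ge\dots\ge x_d^*$ be the absolute values of the coordinates of $x$, sorted.

\begin{lemma}[A stable shuffle]\label{lem:shuffle}
For every $x\in\R^d$ there is a measurable map $\omega\mapsto X_\omega$ such that $X_\omega$ is a uniformly random rearrangement of $x$ and, for all $u\in[1,\infty)$,
\[
\E\norm{X_\omega-X_{\omega'}}_u\le8\Big(\delta\sum_{r=1}^d(x_r^*)^u\log\frac{ed}r\Big)^{1/u}.
\]
\end{lemma}

\begin{proof}
We may assume $x_1\ge\dots\ge x_d$. The variables $U_i=\sum_{b\ge1}\omega_{i,b}2^{-b}$, for $i\in[d]$, are independent and uniform on $[0,1]$. Let coordinate $i$ of $X_\omega$ be $x_r$ when $U_i$ is the $r$-th smallest of them. Let $I_r$ be the set of indices of the $r$ smallest. Primes denote the same objects built from $\omega'$.

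Fix $t\in(0,1)$ and pass from $U_i$ to $U_i'$ one bit at a time. Every intermediate value is uniform, and bit $b$ flips with probability $\delta/2$, independently of the current value. A flip can cross $t$ only if the value lies in the dyadic interval of length $2^{1-b}$ containing $t$, and only if the old or the new value is below $t$. Therefore
\[
\Prob(t\text{ separates }U_i\text{ and }U_i')\le\frac\delta2\sum_{b\ge1}\min(2^{1-b},2t)\le\delta t\Big(2+\log_2\frac1t\Big)\le2\delta t\log\frac et .
\]
Now fix $r<d$ and replace $U_1,\dots,U_d$ by $U_1',\dots,U_d'$ in turn. At step $i$, let $t$ be the $r$-th smallest of the other $d-1$ current values. It is independent of $(U_i,U_i')$ and has mean $r/d$. The set of the $r$ smallest changes only if $t$ separates $U_i$ and $U_i'$, and it then exchanges one element. By concavity of $t\log(e/t)$,
\begin{equation}\label{eq:swap}
\E|I_r\triangle I_r'|\le4\delta r\log\frac{ed}r\le4\delta\sum_{l\le r}\log\frac{ed}l .
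\end{equation}
This also holds for $r=d$.

Put $y_r=(x_r)_+$ and $y_{d+1}=0$. The $u$-th power of coordinate $i$ of $(X_\omega)_+$ is $\sum_r(y_r^u-y_{r+1}^u)\one\{i\in I_r\}$. For $b,b'\ge0$ we have $|b-b'|^u\le|b^u-b'^u|$. So~\eqref{eq:swap} and summation by parts give
\[
\E\norm{(X_\omega)_+-(X_{\omega'})_+}_u^u\le\sum_r(y_r^u-y_{r+1}^u)\,\E|I_r\triangle I_r'|\le4\delta\sum_r(x_r^*)^u\log\frac{ed}r .
\]
Complementing all bits reverses the order of the $U_i$, so the negative parts satisfy the same bound. The triangle inequality and Jensen's inequality finish the proof.
\end{proof}

In the rest of this subsection we treat two cases together:
\begin{equation}\label{eq:cases}
\text{(A)}\quad u=p<\infty,\ \ a=\log(ed);\qquad\qquad\text{(B)}\quad u=2<p,\ \ a=s .
\end{equation}
In both cases, every $x\in\X$ satisfies
\begin{equation}\label{eq:weights}
\sum_r(x_r^*)^u\log(ed/r)\le2aR_u^u .
\end{equation}
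This is immediate in case (A). In case (B), use H\"older's inequality with exponents $p/2$ and $s$, the identity $R_2^2=R^2d^{1/s}$, and the bound $\sum_r\log^s(ed/r)\le d\int_0^1\log^s(e/t)\,dt\le d(2s)^s$.

\begin{lemma}[Few inputs up to rearrangement]\label{lem:net}
In either case of~\eqref{eq:cases}, let $\eta\in[1/d,1]$. There is a set $\mathcal C\subset\X$ with $\log|\mathcal C|\lesssim a/\eta$ such that every $x\in\X$ is within $\ell_u$ distance $8\eta^{1/u}R_u$ of a rearrangement of a point of $\mathcal C$.
\end{lemma}

\begin{proof}
We round every vector $x\in\X$ with $x_1\ge\dots\ge x_d\ge0$ to a vector $0\le\tilde x\le x$ with $\norm{x-\tilde x}_u\le4\eta^{1/u}R_u$, and we count the possible outcomes. A general vector is handled by rounding its positive and negative parts. This stays in $\X$, doubles the error, and squares the count up to rearrangement.

\emph{Rounding the values.} Put $\theta=\eta^{1/u}$, $t_{-1}=0$ and $t_l=\theta Rd^{-1/p}(1+\theta)^l$ for $l\ge0$. Round each $x_i$ down to one of these levels, and call the result $x'$. Then $0\le x_i-x_i'\le t_0+\theta x_i$, so $\norm{x-x'}_u\le2\theta R_u$.

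\emph{Rounding the multiplicities.} Put $m_*=1$ in case (A) and $m_*=\eta^sd$ in case (B). For $l\ge0$, let $m_l$ be the number of coordinates of $x'$ that are at least $t_l$. If $m_l<m_*$, set $\tilde m_l=0$. Otherwise let $\tilde m_l$ be the largest number of the form $\lceil m_*(1+\eta)^b\rceil$, with $b\ge0$ an integer, that is at most $m_l$. In that case $m_l-\tilde m_l\le\eta m_l$. Let $\tilde x$ be the nonincreasing vector, with values among the levels, that has $\tilde m_l$ coordinates at least $t_l$ for each $l$. Then $\tilde x\le x'$ and
\[
\norm{x'-\tilde x}_u^u\le\sum_{l\ge0}(t_l^u-t_{l-1}^u)(m_l-\tilde m_l)\le\eta\norm x_u^u+\sum_{r<m_*}x_r^u\le2\eta R_u^u .
\]
Indeed, the last sum is empty in case (A), and at most $m_*^{1/s}R^2=\eta R_2^2$ in case (B).

\emph{Counting.} Let $\Lambda=\log(ed/(m_*\eta))$. If $\tilde m_l\ne0$, then $t_l\le Rm_*^{-1/p}$, and so $(1+\theta)^l\le d/(m_*\eta)$. Thus at most $B=\lceil2\Lambda/\theta\rceil$ levels matter. The $\tilde m_l$ are nonincreasing and have at most $B'=\lceil2\Lambda/\eta\rceil$ possible nonzero values. The logarithm of the number of outcomes is at most
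\[
\log\binom{B+B'}B\le B\log\frac{e(B+B')}B\lesssim\frac\Lambda\theta\log\frac{e\theta}\eta .
\]
In case (A), $\Lambda\le2\log(ed)$ and $\log(e\theta/\eta)\le\theta/\eta$. In case (B), $\Lambda\le2s\log(e/\eta)$, and the bound is $\lesssim s\,\eta^{-1/2}\log^2(e/\eta)\lesssim s/\eta$.
\end{proof}

\begin{proposition}[Light envelopes from symmetry]\label{prop:sym}
In either case of~\eqref{eq:cases}, let $\pp$ be equivariant, and suppose that for some $b_0,b_1\ge0$,
\[
H(\pp(x),\pp(x'))^2\le b_0+b_1\norm{x-x'}_u/R_u\qquad\text{for all }x,x'\in\X .
\]
Then for $n\le e^d$, $\pp$ has a $(2n^{1/4},\zeta)$-envelope on $\X$ with $\zeta\lesssim b_0+b_1\min(1,a/\log n)^{1/u}$.
\end{proposition}

\begin{proof}
Put $\eta=C_0a/\log n$ for a large universal constant $C_0$. If $\eta>1$, then $2\pp(0)$ is a suitable envelope by~\eqref{eq:hplus}. Otherwise $\eta\in[1/d,1]$. Take $\mathcal C$ from Lemma~\ref{lem:net} and put $\delta=\eta/a$. For $z\in\mathcal C$, let $\bar\mu_z$ be the average of $\pp(\pi z)$ over all permutations $\pi$, and define
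\[
Q=4^{1/\delta}\sum_{z\in\mathcal C}\bar\mu_z .
\]
Its mass is $\exp(O(a/\eta))$, which is at most $n^{1/4}$ if $C_0$ is large enough.

By equivariance, $\bar\mu_z$ is invariant under permutations, and $H_+(\pp(\pi z),4^{1/\delta}\bar\mu_z)$ does not depend on $\pi$. A bound on its average is therefore a bound for every $\pi$. Apply Lemma~\ref{lem:cube} to $\mu_\omega=\pp(X_\omega)$, where $X_\omega$ is the shuffle of $z$. By Lemma~\ref{lem:shuffle} and~\eqref{eq:weights},
\[
H_+(\pp(\pi z),Q)^2\le b_0+8b_1(2a\delta)^{1/u}\le b_0+16b_1\eta^{1/u}.
\]
Every $x\in\X$ satisfies $H(\pp(x),\pp(\pi z))^2\le b_0+8b_1\eta^{1/u}$ for some $\pi$ and some $z\in\mathcal C$. By~\eqref{eq:hplus}, $2Q$ is the required envelope.
\end{proof}

By~\eqref{eq:chain}, a robust equivariant $\pp$ satisfies the hypothesis in case (A) with $b_0=2\epsilon$ and $b_1=2\rho$. With Lemma~\ref{lem:env}, this proves the upper bound in Theorem~\ref{th:main}(ii), and the one in (iii) for $p\le2$.

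\subsection{Exchangeable noise beyond the Euclidean norm}

So far we have not used additivity. For $p>2$ it upgrades robustness on an $\ell_p$ ball to stability on the circumscribed Euclidean ball.

\begin{remark}[Densities]\label{rem:density}
When building an envelope for a robust noise $\nu$, we may assume that $\nu$ has a density. Convolving $\nu$ with the uniform law on $[-\alpha d^{-1/p},\alpha d^{-1/p}]^d$ preserves robustness and exchangeability. It moves $\nu$ by at most $\epsilon$ in total variation, which only adds $\epsilon$ to $\zeta$.
\end{remark}

\begin{lemma}[Robust noise has low frequencies]\label{lem:fourier}
Let $\nu$ be a robust noise with density $\psi^2$, where $\psi\ge0$. Let $\xi$ be a random vector with density $|\hat\psi|^2$, where $\hat\psi$ is the unitary Fourier transform. Then for all $t\ge0$,
\begin{equation}\label{eq:freq}
\E\min\big(1,t^2\norm\xi_2^2\big)\lesssim\epsilon+\rho\,td^{1/p}/R .
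\end{equation}
If moreover $\nu$ is exchangeable and $p\ge2$, then $H(\nu,\nu+v)^2\lesssim\epsilon+\rho\norm v_2/R_2$ for all $v\in\R^d$.
\end{lemma}

\begin{proof}
By Plancherel's theorem, $H(\nu,\nu+v)^2=2\,\E(1-\cos\langle\xi,v\rangle)$. Let $V$ be uniform on $[-t,t]^d$. There is a universal $c_0>0$ with $|\sin b/b|\le\exp(-c_0\min(1,b^2))$ for all real $b$. Hence
\[
1-\E_V\cos\langle\xi,V\rangle=1-\prod_i\frac{\sin(t\xi_i)}{t\xi_i}\ge1-e^{-c_0\min(1,t^2\norm\xi_2^2)}\gtrsim\min(1,t^2\norm\xi_2^2).
\]
Since $\norm V_p\le td^{1/p}$, averaging over $\xi$ and using~\eqref{eq:chain} proves~\eqref{eq:freq}.

For the second claim, write $v=b\one+v'$ with $v'\perp\one$. Then $\norm{b\one}_p/R\le\norm v_2/R_2$, so~\eqref{eq:chain} handles the shift by $b\one$. For a uniform permutation $\pi$, the vector $\pi v'$ has second-moment matrix $\frac{\norm{v'}_2^2}{d-1}(I_d-\frac1d\one\one^\top)$. So $\E_\pi\langle\xi,\pi v'\rangle^2\le2t^2\norm\xi_2^2$ with $t=\norm v_2/\sqrt d$. By exchangeability and Jensen's inequality,
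\[
H(\nu,\nu+v')^2=\E_\pi H(\nu,\nu+\pi v')^2\le\E\min\big(4,\langle\xi,\pi v'\rangle^2\big)\le4\,\E\min\big(1,t^2\norm\xi_2^2\big).
\]
Apply~\eqref{eq:freq}, noting that $td^{1/p}/R=\norm v_2/R_2$. The triangle inequality combines the two shifts.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}(iii) for $p>2$]
By Remark~\ref{rem:density} and Lemma~\ref{lem:fourier}, the hypothesis of Proposition~\ref{prop:sym} holds on all of $\R^d$ with $u=2$, $b_0\lesssim\epsilon$ and $b_1\lesssim\rho$. If $\kappa=s$, apply case (B). If $\kappa=\log(ed)$, apply case (A) to the Euclidean ball of radius $R_2$, which contains $\X$. Lemma~\ref{lem:env} gives $\Gap\lesssim r_n(\kappa,2)$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. The transition at $p=2$ comes from~\eqref{eq:weights}. For $p\le2$ an input can put its whole norm on a few coordinates, and the position of each carries $\log d$ bits. For $p>2$, the inputs that are large in the relevant Euclidean norm occupy a fraction $e^{-O(s)}$ of the coordinates, and a position carries only $O(s)$ bits.

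\section{Discussion: noise without symmetry}

We now drop exchangeability and keep only additivity.

\begin{theorem}[Arbitrary additive noise]\label{th:general}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $p$ and every $n\le e^{\sqrt d/32}$, some robust noise has $\Exc\gtrsim r_n(\log(ed),q)$.
\item For every $p$ and $n$, every robust noise has $\Gap\lesssim r_n(d^{1/q}\log(ed),1)$.
\item Let $p=1$, $\rho\ge1$ and $n\le e^d$. Every noise that satisfies~\eqref{eq:allscales} has $\Gap\lesssim\min\{1,\rho\log(ed)/\log n\}$. For $n\le e^{\sqrt d/32}$, some such noise has $\Exc$ of this order.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Section~\ref{sec:lower}, it suffices to obtain the term involving $\rho$ for $p>2$. Take $a=\log(ed)$ and $j$ as in~\eqref{eq:par}. Let $k$ be the largest power of two with $jk\le d$. Then $k\ge d/(2j)\ge\sqrt d/2\ge e^{a/4}$, so $k^j\ge n^4$. On each of $j$ disjoint blocks of $k$ coordinates, take the rows of a Hadamard matrix divided by $\sqrt k$. Complete these vectors to an orthonormal basis of $\R^d$. Let $\nu_1$ have i.i.d.\ coordinates with density $g$ in this basis, where $h=Rd^{-1/p}\sqrt k$.

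Choose one basis vector in each block, add them, and multiply by $h$. This gives $k^j$ points whose entries have modulus at most $Rd^{-1/p}$, so they lie in $\X$. Rounding in the new basis decodes them with probability one. By~\eqref{eq:cos},
\[
\TV(\nu_1,\nu_1+v)\le\pi\norm v_2/h\le\pi\sqrt{d/k}\,\norm v_p/R\le8\sqrt j\,\norm v_p/R .
\]
This is~\eqref{eq:lip}, and the calibration step of Section~\ref{sec:lower} applies unchanged.

(ii) By Remark~\ref{rem:density}, assume that $\nu$ has a density $\psi^2$. Put $k=1+\lfloor\log n/(4\log(d+1))\rfloor$ and $t=eR_q/k$. Let $\mathcal V$ be the space of functions whose Fourier transform is $\hat\psi(\xi)\one\{t\norm\xi_2\le1\}$ times a polynomial of degree less than $k$. Its dimension is at most $(d+1)^{k-1}\le n^{1/4}$.

Every $x\in\X$ has $\norm x_2\le R_q$. So the Taylor polynomial of degree $k-1$ approximates $e^{-i\langle\xi,x\rangle}$ within $(R_q\norm\xi_2)^k/k!\le(t\norm\xi_2)^k$. Let $\psi_x=\psi(\cdot-x)$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. By~\eqref{eq:freq},
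\[
\norm{\psi_x-\Pi\psi_x}_{L^2}^2\le\E\min(1,t^2\norm\xi_2^2)\lesssim\epsilon+\rho\,d^{1/q}/k .
\]
Let $Q$ have density $\sum_l|\phi_l|^2$, for an orthonormal basis $(\phi_l)$ of $\mathcal V$. Its mass is $\dim\mathcal V$. By Cauchy--Schwarz, this density dominates $|\Pi\psi_x|^2$, so $H_+(\nu+x,Q)\le\norm{\psi_x-\Pi\psi_x}_{L^2}$. Apply Lemma~\ref{lem:env} with the better of the envelopes $2Q$ and $\nu$.

(iii) The noise of Section~\ref{sec:lower} satisfies~\eqref{eq:allscales} and gives the lower bound. For the upper bound, put $k=\lfloor\log n/(16\log(ed))\rfloor\le d$. If $k=0$ there is nothing to prove. Otherwise put $h=R/(dk)$. By~\eqref{eq:allscales}, $\nu$ is a limit in total variation of its convolutions with small cubes, so it has a density $f$.

Fix a step $v=\pm he_i$, and let $\Omega=\{(z,t):0<t<f(z)\}$, a set of volume one. For almost every $z$, the sum $\sum_{l\in\mathbb Z}f(z+lv)$ is finite. So, up to a null set, $\Omega$ splits into maximal finite runs $(z,t),(z+v,t),(z+2v,t),\dots$ Send each point to the next one in its run, and the last point to the first. This bijection is piecewise a translation, so it preserves volume. It yields a coupling of $Z,Z'\sim\nu$ with
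\[
Z+v=Z'+\ell v,
\]
where $\ell$ equals the length of the run at its last point and is zero elsewhere. We have $\Prob(\ell\ne0)=\int(f(z)-f(z+v))_+dz\le\rho h/R$. For every integer $M\ge1$ we also have $\Prob(\ell>M)\le1/M$, because this event has $M$ disjoint translates in $\Omega$.

Round $x\in\X$ towards zero to a point $\tilde x\in h\mathbb Z^d$. This moves $\nu+x$ by at most $\rho/k$ in total variation. The vector $\tilde x$ is a sum of at most $dk$ steps. Chaining their couplings gives $Z+\tilde x=Z'+W$, where $Z,Z'\sim\nu$ and $W$ is the sum of the jumps $\ell v$. The expected number of nonzero jumps is at most $\rho$. Take $M=dk^2$, and let $\mathcal W$ be the set of sums of $k$ vectors of the form $\ell he_i$ with $\ell$ an integer and $|\ell|\le M$. Then
\[
\Prob(W\notin\mathcal W)\le(\rho+1)/k,\qquad|\mathcal W|\le(2dM+1)^k\le(ed)^{4k}\le n^{1/4}.
\]
Hence $\sum_{w\in\mathcal W}(\nu+w)$ is an $(n^{1/4},3\rho/k)$-envelope. The first bound of Lemma~\ref{lem:env} concludes the proof, since $\epsilon\le1\le\rho$.
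\end{proof}

By part (ii), for every $p>1$ additivity alone removes the exponential dependence on $d$. By part (i), it cannot remove the polynomial dependence, even on $[-1,1]^d$ against an $\ell_\infty$ adversary.

\section{Lessons and open problems}

Fixing a robust pre-processing does not by itself remove the exponential sample size behind~\eqref{eq:old}. For $p<\infty$, symmetry under permutations reduces it to a polynomial. If the pre-processing is also additive, the dimension disappears exactly when $p>2$. The rates of Theorem~\ref{th:main} are optimal up to universal constants, both for uniform convergence and for arbitrary learning algorithms.

These are worst-case rates over a family, and the hard noise is tuned to $n$. A particular noise, such as the Gaussian, can do better. The rates are informative when $\rho$ is moderate, which is not the case for an $\ell_2$ adversary of constant radius on the whole cube, where $R=\sqrt d$. They also say nothing about how accurate the best classifier in $\mathcal M_\pp$ is.

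We have not settled the case of non-exchangeable noise, apart from Theorem~\ref{th:general}(iii). For $p=2$, a large constant $\rho$ and a small constant target gap well above $\epsilon$, its worst-case sample complexity lies between $d^{\Omega(\rho^2)}$ and $\exp(O(\rho\sqrt d\log d))$. It would be interesting to know whether the polynomial bound is the true one.

\end{document}
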